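# Strategic Classification without a Hypothesis Class: Minimax Rates and the Price of Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers used in lending or admissions act on people who can change their features at a cost. The natural benchmark, introduced by Hardt, Megiddo, Papadimitriou and Wootters, is the best of *all* classifiers once these responses are taken into account. However, the sample complexity of this benchmark has remained unknown for standard costs such as Euclidean distance and its square. We determine it for costs proportional to $|y-x|^p$, assuming only a bounded feature density. For deterministic classifiers, the minimax excess risk is of order $n^{-1/2}$ in dimension $d=2$, $n^{-1/2}(\log n)^{3/4}$ for $d=3$, and $n^{-2/(d+1)}$ for $d\ge4$. For randomized classifiers and $p>1$, it is of order $n^{-1/d}$, up to a logarithm when $d=2$. For randomized classifiers and $p\le1$, it does not tend to zero. Strategic empirical risk minimization attains these rates. Finally, our analysis gives the exact order of the empirical process indexed by the convex sets of $\mathbb R^3$.

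## 1 Introduction

Publishing a classifier changes the data it receives. For example, loan applicants may restructure their accounts to pass a credit rule without becoming more likely to repay. *Strategic classification* [5, 13] models this as a game: the learner commits to a rule, and each agent trades the probability of acceptance against the cost of changing features.

How much data does it take to play this game well? Hardt et al. [13] compare the learner with the best of all classifiers. They show that this benchmark is attainable for *separable* costs, where the problem reduces to choosing a threshold. Powers of the Euclidean distance are not separable, although they are a common model of manipulation [5, 7].

Sample complexity results for these costs have instead restricted the benchmark to a hypothesis class, such as halfspaces [20]. In ordinary classification, some restriction of this kind is unavoidable. With strategic agents it may not be, because their responses erase the fine structure of a rule [22]. In this paper, we determine when this effect makes the unrestricted benchmark learnable, and at what rate.

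### 1.1 Challenges

Challenge ① is that **combinatorial dimensions give no bound**. The unrestricted class has infinite strategic VC dimension already in the plane.

Challenge ② is that **dimension three is critical**. Every scale contributes equally to the entropy integral, which then overestimates the rate.

Challenge ③ is that **randomized rules depend on a maximizer**. An agent's utility is a sup-convolution of the rule and is fairly regular. The acceptance probability, however, depends on where the supremum is attained, and it can be discontinuous.

### 1.2 Our contributions

1. We find the minimax rate for deterministic classifiers in every dimension $d\ge2$, up to constants (Theorem 1).
2. We show that the expected discrepancy of $n$ uniform points over the convex subsets of $[0,1]^3$ is of order $n^{-1/2}(\log n)^{3/4}$ (Theorem 2).
3. We quantify the statistical price of randomization (Theorem 3). For $d\ge4$, the sample size needed for excess risk $\varepsilon$ grows from $\varepsilon^{-(d+1)/2}$ to $\varepsilon^{-d}$ if $p>1$. If $p\le1$, no sample size suffices for small $\varepsilon$.

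## 2 Related Work

**Sample complexity of strategic classification.** Table 1 compares the closest guarantees. Zhang and Conitzer [23] obtain bounds independent of the hypothesis class for transitive manipulation graphs. Moving a bounded distance is not transitive. Trachtenberg and Rosenfeld [22] show that strategic responses limit which decision boundaries can be realized. Braverman and Garg [3] show that randomization can improve on deterministic rules. Geary and Gouk [11] bound the excess risk of mixtures over a given class in much the same way as for the class itself. Our results show that the two problems separate once the class is unrestricted.

*Table 1: Guarantees for strategic classification from samples.*

| Work | Benchmark | Main restriction | Randomized rules |
|---|---|---|---|
| Hardt et al. [13] | All classifiers | Separable costs, or finite minima of them | ✗ |
| Zhang and Conitzer [23] | All classifiers | Transitive manipulation, finite intrinsic dimension | ✗ |
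| Sundaram et al. [20] | A given class | Finite strategic VC dimension | ✗ |
| Geary and Gouk [11] | Mixtures over a given class | Complexity of the class | ✓ |
| **This paper** | All classifiers | Euclidean power costs, bounded density | ✓ |

**Nonparametric adversarial robustness.** Related work studies consistency [2], the surface area and learnability of unions of balls [14], and rates under smoothness and margin conditions [24]. An adversary moves against the true label. Strategic agents move toward acceptance whatever their label, so the risk and the optimal rules differ.

**Empirical processes.** The entropy of convex sets and functions is due to Dudley [8] and Bronshtein [4]. The resulting exponent $2/(d+1)$ for convex sets is classical; see Han [12]. Dudley [9] studied two borderline classes, lower layers in $\mathbb R^2$ and convex sets in $\mathbb R^3$. For lower layers, the exact logarithmic factor is $(\log n)^{3/4}$ [17, 19]. For convex sets, the best bounds we know are Dudley's lower bound $(\log n)^{1/2-o(1)}$ and the upper bound $\log n$.

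Our proof uses Talagrand's ellipsoid method [21], which explains the exponent $3/4$ for regular boundaries. Our step is to reduce arbitrary convex sets to that case. Our multiscale lower bound adapts constructions from matching theory [1, 19]. We also use regularization by sup-convolution [16] and the envelope identity familiar from optimal transport [10].

**Research gap.** We know of no minimax rate for the unrestricted strategic benchmark under Euclidean costs, for either deterministic or randomized rules.

## 3 Strategic Classification over All Classifiers

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\|\cdot\|_q$ for Lebesgue $L_q$ norms. The variables $\sigma_i,\sigma_x,\sigma_I$ are independent uniform signs. Fix $d\ge2$, $p>0$, $r>0$ and $B\ge1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on these parameters, and $n\ge2$. Expectations of suprema are outer expectations where needed.

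**Problem setup.** Let $\Omega=[0,1]^d$. Let $\mathcal P$ contain all laws of $(X,Y)\in\Omega\times\{0,1\}$ under which $X$ has density at most $B$. The law of $Y$ given $X$ is arbitrary.

A *randomized classifier* is an upper semicontinuous function $f:\mathbb R^d\to[0,1]$, giving the probability of acceptance. It is *deterministic* if its values lie in $\{0,1\}$. We denote the two classes by $\mathcal F_{\rm rand}$ and $\mathcal F_{\rm det}$.

A displacement $z$ costs $c(z)=(|z|/r)^p$, and an agent at $x$ moves to
$$T_f(x)\in\arg\max_{y\in\mathbb R^d}\{f(y)-c(y-x)\}.$$
A maximizer exists, and $|T_f(x)-x|\le r$. For each $f$, ties are broken by an arbitrary Borel rule known to the learner. The *outcome* is $g_f=f\circ T_f$, and the risk is $R(f)=\mathbb E|Y-g_f(X)|$.

The learner knows $c$, observes $n$ independent unmanipulated examples, and returns $\hat f\in\mathcal F$. We study
$$\mathcal M_n(\mathcal F)=\inf_{\hat f}\sup_{P\in\mathcal P}\Big\{\mathbb E R(\hat f)-\inf_{f\in\mathcal F}R(f)\Big\}.$$

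Some condition on the law of $X$ is necessary. Balls that barely cross a hyperplane can pick out any subset of a finite set in that hyperplane, so no distribution-free rate exists.

**Strategic empirical risk minimization (SERM).** SERM returns a rule whose empirical risk is within $1/n$ of the infimum over $\mathcal F$. For $\mathcal G=\{g_f:f\in\mathcal F\}$, put
$$\mathrm{Rad}_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\sigma_i g(X_i)\Big|.$$
Since $|Y-g|=Y+(1-2Y)g$, symmetrization gives
$$\mathbb ER(\hat f_{\rm SERM})-\inf_{\mathcal F}R\le4\,\mathrm{Rad}_n(\mathcal G)+1/n.\tag{1}$$

## 4 Minimax Rates

We first treat deterministic rules and then randomized ones. All lower bounds hold with $X$ uniform on $\Omega$.

### 4.1 Deterministic classifiers

**Theorem 1 (Deterministic classifiers).** *For every $p>0$,*
$$\mathcal M_n(\mathcal F_{\rm det})\asymp\begin{cases}n^{-1/2},&d=2,\\ n^{-1/2}(\log n)^{3/4},&d=3,\\ n^{-2/(d+1)},&d\ge4.\end{cases}$$
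*SERM attains these rates.*

*Proof.* See Appendices B.2 and C.1–C.3.

The agents accepted by a deterministic rule form a union of balls of radius $r$. Locally, an inversion turns the complement of this union into a convex set (→ Challenge ①). Dimension three then requires the following result.

**Theorem 2 (Convex sets in dimension three).** *Let $P$ have density at most $B$ on $[0,1]^3$, and let $P_n$ be its empirical measure. Then*
$$\mathbb E\sup_{C\text{ convex}}|P_n(C)-P(C)|\lesssim n^{-1/2}(\log n)^{3/4}.$$
*For uniform $P$, the reverse inequality also holds.*

*Proof.* See Appendices B.1 and C.3.

The main observation is that adding a ball to two convex sets cannot decrease the volume of their symmetric difference. The enlarged sets have boundaries of bounded curvature. We can therefore build the chaining inside a Sobolev ellipsoid, where a single set cannot be expensive at every scale (→ Challenge ②).

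### 4.2 Randomized classifiers

**Theorem 3 (Randomized classifiers).**

1. *If $p>1$ and $d\ge3$, then $\mathcal M_n(\mathcal F_{\rm rand})\asymp n^{-1/d}$.*
2. *If $p>1$ and $d=2$, then $n^{-1/2}\lesssim\mathcal M_n(\mathcal F_{\rm rand})\lesssim n^{-1/2}\log n$.*
3. *If $p\le1$, then $\mathcal M_n(\mathcal F_{\rm rand})\asymp1$.*

*SERM attains the upper bounds.*

*Proof.* See Appendices B.3, C.1, C.4 and C.5.

**Interpretation.** An agent's utility is the sup-convolution $u_f(x)=\max_y\{f(y)-c(y-x)\}$, and
$$g_f(x)=u_f(x)+c(T_f(x)-x).\tag{2}$$
For $p>1$, the envelope identity $\nabla u_f(x)=\nabla c(T_f(x)-x)$ recovers the displacement wherever $u_f$ is differentiable. The outcome is then about as complex as the gradient of a convex function (→ Challenge ③).

For $p\le1$, an arbitrarily small bonus can keep selected agents near their starting points while their neighbors travel far. The learner can thus implement arbitrarily fine patterns, and a finite sample cannot identify the best one.

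## 5 Discussion

**Choice of cost.** Distance and squared distance induce the same deterministic problem. With randomized rules, squared distance is learnable and distance is not. The shape of the cost therefore matters beyond the maximal manipulation radius.

**Limitations and future work.** Theorem 3 leaves a logarithmic gap for $d=2$ and $p>1$. We do not track constants in $d$, $p$ or $r$, and we make no claim that SERM is computationally efficient. We also assume a known cost and unmanipulated training data.

**Conclusion.** Strategic responses can take the place of a hypothesis class. They do so for deterministic rules under every Euclidean power cost, and for randomized rules exactly when that cost is strictly convex.

## A Empirical Process Tools

### A.1 Poissonization and chaining

Let $\Pi$ be a Poisson process of intensity $\lambda$ on a bounded set $Q$. Define
$$Z(g)=\sum_{x\in\Pi}\sigma_xg(x),\qquad Z'(g)=\sum_{x\in\Pi}g(x)-\lambda\int_Qg,\qquad S_\lambda(\mathcal G;Q)=\mathbb E\sup_{\mathcal G}|Z(g)|.$$
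Constants may depend on $Q$, which is fixed in each application. We use two standard facts.

*Monotonicity.* By Jensen's inequality, adding independently signed points cannot decrease the expected supremum. Hence $S_\lambda$ is monotone in the intensity measure and subadditive over covers of $Q$. A Poisson($n$) variable is at least $n$ with probability at least $1/2$, so
$$n\,\mathrm{Rad}_n(\mathcal G)\le2S_{Bn}(\mathcal G;\Omega).\tag{3}$$

*Contraction* [18]. If $\Psi:\mathbb R^J\to\mathbb R$ is a fixed bounded Lipschitz function, then
$$S_\lambda\big(\{\Psi(g_1,\dots,g_J):g_j\in\mathcal G_j\};Q\big)\lesssim\sqrt\lambda+\sum_jS_\lambda(\mathcal G_j;Q).\tag{4}$$
The term $\sqrt\lambda$ accounts for the absolute value in the supremum.

**Lemma 1 (Chaining).** *Assign to each $g\in\mathcal G$ functions $g_0,\dots,g_K$ and $e\ge|g-g_K|$. Suppose that, as $g$ varies, there are at most $\exp(O(2^k))$ possibilities for $g_k$ and $\exp(O(2^K))$ for $e$. Put $g_{-1}=0$ and $\Delta_k=g_k-g_{k-1}$. Then $\mathbb E\sup|Z|$ and $\mathbb E\sup|Z'|$ are at most a constant times*
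$$\sup_g\Big\{\sum_{k=0}^K\big(\sqrt{\lambda2^k}\,\|\Delta_k\|_2+2^k\|\Delta_k\|_\infty\big)+\lambda\|e\|_1+2^K\|e\|_\infty\Big\}.$$

*Proof.* By Bernstein's inequality, $|Z(\phi)|\le\sqrt{2\lambda t}\|\phi\|_2+t\|\phi\|_\infty$ except with probability $2e^{-t}$. The same holds for $Z'$. For $s\ge1$, apply this to every possible $\Delta_k$ with $t$ a large multiple of $2^ks$, and to every $e$ as at level $K$. All these bounds hold together with probability at least $1-e^{-s}$.

The remainder $g-g_K$ contributes at most $Z'(e)+2\lambda\|e\|_1$ to either process. Also, $\sqrt{\lambda t}\|e\|_2\le\lambda\|e\|_1+t\|e\|_\infty$. Sum the bounds and integrate over $s$. ∎

### A.2 Standard classes

Let $\mathcal C$ be the class of Borel sets lying between the interior and the closure of a convex set. For a fixed circular cone $\Gamma$, call a set $U$ *$\Gamma$-monotone* if $U+\Gamma\subset U$. Its boundary is then a Lipschitz graph. On bounded domains, we use the following entropy bounds [4, 8, 15].

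| Class | Type of entropy | Bound |
|---|---|---|
| $\mathcal C$ | $L_1$ bracketing | $\varepsilon^{-(d-1)/2}$ |
| $\Gamma$-monotone sets | $L_1$ bracketing | $\varepsilon^{-(d-1)}$ |
| Bounded $O(1)$-Lipschitz functions | Uniform covering | $\varepsilon^{-d}$ |
| Bounded $O(1)$-Lipschitz convex functions | Uniform covering | $\varepsilon^{-d/2}$ |

Let $\lambda\ge2$. For sets with bracketing entropy $O(\varepsilon^{-\alpha})$, apply Lemma 1 with brackets of width $2^{-k/\alpha}$ and $2^K\asymp\lambda^{\alpha/(1+\alpha)}$. This gives
$$S_\lambda\lesssim\begin{cases}\sqrt\lambda,&\alpha<1,\\ \sqrt\lambda\log\lambda,&\alpha=1,\\ \lambda^{\alpha/(1+\alpha)},&\alpha>1.\end{cases}\tag{5}$$

Define $b(\lambda)=\lambda^{1-1/d}$ for $d\ge3$, and $b(\lambda)=\sqrt\lambda\log(2+\lambda)$ for $d=2$. By (5), $\Gamma$-monotone sets have $S_\lambda\lesssim b(\lambda)$. So do bounded Lipschitz functions, by Lemma 1 with uniform errors $2^{-k/d}$ and $2^K\asymp\lambda$. For $\lambda<2$, every uniformly bounded class has $S_\lambda\lesssim\lambda\lesssim b(\lambda)$.

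**Lemma 2 (Subgradients).** *Let $\mathcal V$ consist of the coordinates of Borel selections $v(x)\in\partial w(x)$, where $w$ ranges over convex $O(1)$-Lipschitz functions on $\mathbb R^d$. Then $S_\lambda(\mathcal V;Q)\lesssim b(\lambda)$.*

*Proof.* Consider the first coordinate, and assume $\lambda\ge2$ and $w(0)=0$. Put $h=\lambda^{-1/d}$ and
$$D^\pm w(x)=\pm\big(w(x\pm he_1)-w(x)\big)/h.$$
Uniform norms of $w$ are taken on a fixed cube containing $Q+2\mathbb B$.

For two functions $w,\tilde w$ in the class, restrict $\phi=w-\tilde w$ to a segment parallel to $e_1$. Its derivative is bounded and has bounded variation. Integration by parts, as in [6], gives $\int(\phi')^2\lesssim\|\phi\|_\infty$. Since $D^\pm$ averages the derivative, on $Q$ we have
$$\|D^\pm w-D^\pm\tilde w\|_2^2\lesssim\|w-\tilde w\|_\infty,\qquad\|D^\pm w-D^\pm\tilde w\|_\infty\le2\|w-\tilde w\|_\infty/h.$$
Apply Lemma 1 with nets for $w$ of uniform accuracy $O(2^{-2k/d})$, with $2^K\asymp\lambda$, and with a constant $e\asymp h$. The expected suprema of $|Z|$ and $|Z'|$ over $\{D^\pm w\}$ are
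$$\lesssim\sum_{k\le K}\Big(\sqrt\lambda\,2^{k(1/2-1/d)}+h^{-1}2^{k(1-2/d)}\Big)+\lambda h\lesssim b(\lambda).$$
By convexity, $D^-w\le v_1\le D^+w$. Hence
$$|Z(v_1)-Z(D^+w)|\le Z'(D^+w)-Z'(D^-w)+\lambda\int_Q(D^+w-D^-w).$$
The integrand is nonnegative, so we may enlarge $Q$ to a cube. The integral is then $O(h)$, because $D^-w$ is a translate of the bounded function $D^+w$ by $he_1$. ∎

## B Proofs of the Upper Bounds

### B.1 Convex sets in dimension three

**Lemma 3 (Embedding in an ellipsoid).** *There is a map $C\mapsto\theta(C)\in\ell_2$ on the nonempty compact convex subsets of $0.01\,\mathbb B\subset\mathbb R^3$ such that*
$$\sum_{j\ge1}j^2\theta_j(C)^2\le1,\qquad\mathrm{vol}(C\triangle D)\lesssim\|\theta(C)-\theta(D)\|_{\ell_2}.$$

*Proof.* Write $C^+=C+\mathbb B$. Outside $D$, define $\Phi(x)=x+\nabla\mathrm{dist}(x,D)$. The distance to $D$ is convex, so $|\Phi(x)-\Phi(x')|\ge|x-x'|$. Thus $\Phi$ does not decrease volume.

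Moreover, $|\Phi(x)-x|=1$ and $\mathrm{dist}(\Phi(x),D)=\mathrm{dist}(x,D)+1$. Hence $\Phi$ maps $C\setminus D$ into $C^+\setminus D^+$. Exchanging $C$ and $D$ yields
$$\mathrm{vol}(C\triangle D)\le\mathrm{vol}(C^+\triangle D^+).\tag{6}$$

Over the disc $|w|\le0.9$, the upper boundary of $C^+$ is
$$F_C(w)=\max_{(y,z)\in C}\big\{z+\sqrt{1-|w-y|^2}\big\},\qquad (y,z)\in\mathbb R^2\times\mathbb R.$$
This function is concave because $C^+$ is convex. It is also a maximum of functions with uniformly bounded $C^2$ norms. Its distributional Hessian is therefore bounded on both sides, and $F_C$ is uniformly bounded in $W^{2,\infty}$. Define such a function for each of the six signed coordinate directions.

Every $x\in C^+\triangle D^+$ has $0.99\le|x|\le1.01$. Deleting its largest coordinate in absolute value leaves a vector of norm at most $1.01\sqrt{2/3}<0.85$. Both enlarged sets contain $0.99\,\mathbb B$, so $x$ lies between the two graphs for that direction. Thus
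$$\mathrm{vol}(C^+\triangle D^+)\le\sum_{\text{six directions}}\int_{|w|\le0.85}|F_C-F_D|.\tag{7}$$

Multiply the six functions by a fixed smooth cutoff that equals one on $|w|\le0.85$ and is supported in $|w|<0.9$. Expand them in real Fourier series on $[-1,1]^2$, and list all coefficients by increasing frequency $|\xi|$. The $j$-th coefficient has $j\lesssim1+|\xi|^2$, so the bound on second derivatives gives $\sum j^2\theta_j^2\lesssim1$.

Divide $\theta$ by a constant to obtain the first claim. The second follows from (6), (7), Cauchy–Schwarz and Parseval's identity. ∎

The next lemma is a case of Talagrand's ellipsoid theorem [21]. We include a direct proof.

**Lemma 4.** *There are finite sets $N_k\subset\ell_2$ with $\log\#N_k\lesssim2^k$ such that*
$$\sum_jj^2\theta_j^2\le1\quad\Longrightarrow\quad\sum_{k\ge0}4^k\,\mathrm{dist}(\theta,N_k)^2\lesssim1.$$

*Proof.* Let block $i$ consist of the coordinates $2^i\le j<2^{i+1}$, and write its norm as $2^{-i}\beta_i$. Then $\sum\beta_i^2\le1$.

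Fix $k$. For each $i\le k$, round $\beta_i$ up to a power of two $\bar\beta_i\in[2^{-k},1]$. Approximate block $i$ from a net of the ball of radius $2^{-i}\bar\beta_i$ with relative accuracy $4^{-(k-i)}$. Replace the later blocks by zero. The logarithm of the number of possible approximants is at most
$$(k+1)\log(k+1)+\sum_{i\le k}2^i\log(3\cdot4^{k-i})\lesssim2^k.$$
The squared error, multiplied by $4^k$, is $\lesssim4^{-k}+\sum_i4^{-|k-i|}\beta_i^2$. Sum over $k$. ∎

**Upper bound in Theorem 2.** Rescale the domain into $0.01\,\mathbb B$. For each point of $N_k$, choose a convex set whose image under $\theta$ is closest to that point, up to $4^{-k}$. By Lemmas 3 and 4, every $C\in\mathcal C$ has approximants $C_k$ among the chosen sets such that
$$\sum_k(2^k\delta_k)^2\lesssim1,\qquad\delta_k=\mathrm{vol}(C\triangle C_k).$$

Take $2^K\asymp\sqrt\lambda$. Replace $C_K$ by the lower end of a bracket of width $O(2^{-K})$, and let $e$ be the difference of its two ends. This preserves the last display. Lemma 1 and Hölder's inequality give, for $\lambda\ge2$,
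$$S_\lambda(\mathcal C;Q)\lesssim\sqrt\lambda\Big(1+\sum_{k\le K}(2^k\delta_k)^{1/2}\Big)\lesssim\sqrt\lambda\,(\log\lambda)^{3/4}.\tag{8}$$
Symmetrization and (3) finish the proof. ∎

### B.2 Deterministic classifiers

Let $f=\mathbf 1_A$ with $A$ closed. Then $g_f=\mathbf 1_U$, where
$$\{\mathrm{dist}(\cdot,A)<r\}\subset U\subset\{\mathrm{dist}(\cdot,A)\le r\}.$$
Cover $\Omega+r\mathbb B$ by $O(1)$ fixed closed balls of radius $r/2$. Let $A_j$ be the part of $A$ in the $j$-th ball, and put $U_j=U\cap\{\mathrm{dist}(\cdot,A_j)\le r\}$. On $\Omega$ we have $U=\bigcup_jU_j$, so by (4) it suffices to treat one $j$.

Center that ball at the origin. On its interior, $\mathbf 1_{U_j}$ is constant, which contributes $O(\sqrt\lambda)$. Elsewhere, put $z=x/|x|^2$. For nonempty $A_j$, the sign of $\mathrm{dist}(x,A_j)-r$ is that of
$$q(z)=\min_{y\in A_j}\big\{1-2\langle z,y\rangle-(r^2-|y|^2)|z|^2\big\}.$$
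The function $q$ is concave with $q(0)=1$. Hence the inverted complement of $U_j$ agrees with a member of $\mathcal C$.

On $\Omega\cap\{|x|\ge r/2\}$, the inversion is bi-Lipschitz. It sends $\Pi$ to a Poisson process of intensity $O(\lambda)$ in a fixed ball. Now apply (5) with $\alpha=(d-1)/2$ if $d\ne3$, and (8) if $d=3$. Together with (1) and (3), this proves the upper bounds in Theorem 1. ∎

### B.3 Randomized classifiers with $p>1$

Rescale so that $r=1$, which changes the side length of $\Omega$ by a constant. Define
$$\psi(s)=s^p\,(1-|\log_2s|)_+,\qquad\psi(0)=0.$$
This function is Lipschitz and supported in $[1/2,2]$. For $t\in[0,1]$,
$$t^p=\sum_{j\ge0}2^{-jp}\psi(2^jt).\tag{9}$$
Fix $M>4$ with $(M/4)^{p-1}>8$, and let $Q=(8M)^{-1}\mathbb B$.

**Lemma 5 (One displacement scale).** *Let $T$ range over the Borel best-response maps of all bounded upper semicontinuous $f:\mathbb R^d\to\mathbb R$. The functions $x\mapsto\psi(|T(x)-x|)$ satisfy $S_\lambda(\,\cdot\,;Q)\lesssim b(\lambda)$ for every $\lambda>0$.*

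*Proof.* We may assume $\lambda\ge2$.

*Step 1: separating short and long moves.* Let $\beta\ge(8M)^{-1}$. We construct a union $U_\beta$ of $O(1)$ cone-monotone sets such that, for $x\in Q$,
$$|T(x)|\ge M\beta\Rightarrow x\in U_\beta,\qquad|T(x)|\le\beta\Rightarrow x\notin U_\beta.\tag{10}$$
Fix finitely many closed circular cones of half-angle $\pi/6$ that cover $\mathbb R^d$. For each $x\in Q$ with $|T(x)|\ge M\beta$, choose one of them, $\Gamma$, that contains $T(x)$. Let $U_\beta$ be the union of the sets $x+\Gamma$. The first implication is immediate.

Suppose the second fails at $x'\in(x+\Gamma)\cap Q$. Then $x'\ne x$. Put $y=T(x)$, $y'=T(x')$ and
$$\Phi(z)=|z-y'|^p-|z-y|^p.$$
Optimality of both responses gives $\Phi(x')\le f(y')-f(y)\le\Phi(x)$.

Let $\omega$ be the unit vector along $x'-x$. Since $\omega,y\in\Gamma$, we have $\langle\omega,y\rangle\ge|y|/2$. For $z\in[x,x']$ we have $|z|\le\beta\le|y|/4$. Therefore $|y-z|\ge M\beta/2$ and $\langle\omega,y-z\rangle\ge|y-z|/8$. It follows that
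$$\partial_\omega\Phi(z)\ge\tfrac p8(M\beta/2)^{p-1}-p(2\beta)^{p-1}>0,$$
a contradiction. This proves (10).

*Step 2: restricting to an annulus.* Let $W=\{y:(4M)^{-1}\le|y|\le3M\}$. Let $T_W(x)$ be a best response within $W$, chosen to equal $T(x)$ whenever $T(x)\in W$. Put $V=U_{1/(4M)}\setminus U_3$.

For $x\in Q\cap V$, (10) gives $T(x)\in W$. For $x\in Q\setminus V$, it gives $|T(x)|<1/4$ or $|T(x)|>3$, so $\psi(|T(x)-x|)=0$. Hence
$$\psi(|T(x)-x|)=\psi(|T_W(x)-x|)\,\mathbf 1_V(x)\quad\text{on }Q.\tag{11}$$

*Step 3: the envelope identity.* For $x\in Q$ and $y\in W$, the distance $|y-x|$ is bounded above and away from zero. Thus, for some constant $\Lambda$, every function
$$x\mapsto f(y)-|y-x|^p+\Lambda|x|^2/2,\qquad y\in W,$$
is convex on $Q$ with uniformly bounded gradient. Their maximum $w$ has the bounded subgradient
$$v(x)=p|z|^{p-2}z+\Lambda x,\qquad z=T_W(x)-x.$$
The supremum of the corresponding supporting affine functions extends $w$ to a convex Lipschitz function on $\mathbb R^d$. So Lemma 2 applies to $v$. Moreover,
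$$\psi(|z|)=\psi\big((|v(x)-\Lambda x|/p)^{1/(p-1)}\big),$$
which is a fixed bounded Lipschitz function of $(v(x),x)$. Apply (4) to (11), using Lemma 2 and the bound for cone-monotone sets. ∎

**Upper bounds in Theorem 3.** In (2), the function $u_f$ is bounded and uniformly Lipschitz on $\Omega$, since displacements are at most one. It contributes $O(b(\lambda))$.

Expand the cost term by (9). For $\tau=2^{-j}$, cover $\Omega$ by $O(\tau^{-d})$ sets $x_0+\tau Q$. The map $x\mapsto(x-x_0)/\tau$ turns $T_f$ into a best-response map for $\tau^{-p}f(x_0+\tau\,\cdot)$, and it changes the intensity to $\lambda\tau^d$. By Lemma 5, the cost term contributes at most a constant times
$$\sum_{j\ge0}2^{-jp}\,2^{jd}\,b(\lambda2^{-jd})\le b(\lambda)\sum_{j\ge0}2^{-j(p-1)}\lesssim b(\lambda).$$
Equations (1) and (3) give the upper bounds in parts 1 and 2. The upper bound in part 3 is trivial. ∎

## C Proofs of the Lower Bounds

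Throughout, $X$ is uniform on $\Omega$.

### C.1 Two reductions

The bound $\mathcal M_n\gtrsim n^{-1/2}$ holds for both classes. Take $\mathbb P(Y=1\mid X)=(1\pm\eta)/2$, with $\eta$ a small multiple of $n^{-1/2}$. Constant rules are optimal, and the two excess risks are $\eta\int(1-g_f)$ and $\eta\int g_f$. They sum to $\eta$, so Le Cam's two-point bound applies. This gives the $n^{-1/2}$ lower bounds for $d=2$.

For the other cases, take disjoint *cells* $I\subset\Omega$. Let $\vartheta=\sigma_I$ on each cell and $\vartheta=0$ elsewhere, and set $\mathbb P(Y=1\mid X)=(1+\vartheta(X))/2$. The risk of an outcome $g$ is $\mathbb EY-\int\vartheta g$. Define
$$G=\mathbb E_\sigma\sup_{g\in\mathcal G}\int\vartheta g.$$

**Lemma 6 (Random labels).** *If every cell has volume $1/m$, any learner with outcomes in $\mathcal G$ has average excess risk at least $G-(n/m)\mathrm{Rad}_n(\mathcal G)$. If the cells only have volume at most $1/m$, the bound $G-n/m$ holds.*

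*Proof.* Signs of unvisited cells are independent of the data, so
$$\mathbb E\int\vartheta\hat g=\mathbb E\sum_{I\text{ visited}}\sigma_I\int_I\hat g.$$
This is at most $n/m$, which proves the second claim.

For the first, bound the right side by the supremum over $g$, and condition on which cell contains each observation. The first observation $X_{i(I)}$ in a visited cell is uniform there. By Jensen's inequality, the expectation is at most
$$\frac1m\,\mathbb E\sup_g\sum_{I\text{ visited}}\sigma_I\,g(X_{i(I)})\le\frac nm\mathrm{Rad}_n(\mathcal G),$$
where the last step adds independent signs for the other observations. ∎

Let $\varepsilon_n$ be a rate from Theorem 1 or Theorem 3(1). Appendix B gives $\mathrm{Rad}_n\lesssim\varepsilon_n$, and $\sqrt n\,\varepsilon_n$ is nondecreasing. For $m\ge n$, the subtracted term is therefore $\lesssim\sqrt{n/m}\,\varepsilon_m$.

**It suffices to show $G\gtrsim\varepsilon_m$** along an unbounded sequence of $m$ with bounded consecutive ratios. Taking $m$ comparable to a large constant times $n$ then gives $\mathcal M_n\gtrsim\varepsilon_n$.

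### C.2 Deterministic classifiers, $d\ge4$

**Lemma 7.** *If $F\in C^2(\mathbb R^{d-1})$ and $\|\nabla^2F\|\le1/r$, some deterministic rule has outcome $\mathbf 1\{x_d\le F(x_1,\dots,x_{d-1})\}$ almost everywhere.*

*Proof.* Let $z$ lie on the graph, with downward unit normal $\nu$. A point $z+\zeta$ of the ball $z+r\nu+r\mathbb B$ satisfies $\langle\zeta,\nu\rangle\ge|\zeta|^2/(2r)$. Writing $\zeta=(\zeta',\zeta_d)$, we obtain
$$\zeta_d\le\langle\nabla F,\zeta'\rangle-|\zeta'|^2/(2r).$$
By Taylor's theorem, the ball lies in the subgraph. The interiors of the downward translates of these balls cover the strict subgraph. Accept exactly the centers of the closed $r$-balls contained in the subgraph. ∎

Fix a smooth $\varphi:\mathbb R^{d-1}\to[0,1]$ that is supported in $(0,1)^{d-1}$ and equals one on $[1/4,3/4]^{d-1}$. Write $\varphi_Q$ for its rescaling to a cube $Q$.

Partition $[0,1]^{d-1}$ into cubes $Q$ of side $h$, and use the cells $Q\times[1/2,1/2+h^2]$. Thus $m=h^{-(d+1)}$. For a small constant $a>0$, Lemma 7 applies to
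$$F=\tfrac12+ah^2\sum_Q\mathbf 1\{\sigma_Q=1\}\varphi_Q.$$
This gives $G\ge\frac12ah^2\int\varphi\asymp m^{-2/(d+1)}$. ∎

### C.3 Dimension three

Partition $\Omega$ into $m$ cubic cells, with $m$ large. Set
$$L=\lfloor\tfrac14\log_{16}m\rfloor,\qquad h_k=4^{-k},\qquad a=a_0/\sqrt L,\qquad\kappa=\min\{1/(2r),1/4\},$$
where $a_0$ is a small constant. Start from $F_0(w)=\frac12-\frac\kappa2|w|^2$, and write $H_k=F_k-F_0$.

**Construction.** At level $k=1,\dots,L$, partition $[0,1]^2$ into squares $Q$ of side $h_k$. Call $Q$ *live* if $\|\nabla^2H_{k-1}\|\le\kappa/2$ at its center. Let $Q^\circ$ be the concentric square of half the side length. For live $Q$, inspect the signs of all cells contained in
$$E_Q=\{(w,z):w\in Q^\circ,\ |z-F_{k-1}(w)|\le ah_k^2/2\}.$$
Let $s_Q$ be the sign of their sum, with ties broken by a fair coin. Set $s_Q=0$ for the other squares, and define
$$F_k=F_{k-1}+ah_k^2\sum_Qs_Q\varphi_Q.$$

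**No cell is inspected twice.** The set $E_Q$ has vertical distance at least $ah_k^2/2$ from the graph of $F_k$. All later graphs and inspected regions lie within $a\sum_{j>k}h_j^2\le ah_k^2/15$ of that graph. Hence the regions $E_Q$ are disjoint, and the signs inspected at each level are conditionally independent and uniform. Also, $E_Q$ lies below the graph of $F_L$ if $s_Q=1$, and above it if $s_Q=-1$.

**The final set is admissible.** The level-$j$ perturbation has second derivatives $O(a)$ and third derivatives $O(a/h_j)$. So $\nabla^2H_{k-1}$ varies by $O(a)$ on a square of side $h_k$. On a live square, $\|\nabla^2H_k\|\le\kappa/2+O(a)\le\kappa$. Elsewhere the Hessian is unchanged.

By induction, all eigenvalues of $\nabla^2F_L$ lie in $[-2\kappa,0]$. The subgraph of $F_L$ is thus convex, and Lemma 7 applies to it.

**Squares are often live.** For fixed $w$, the sequence $\nabla^2H_k(w)$ is a martingale with increments $O(a)$. Its second moment is $O(a^2L)=O(a_0^2)$. For small $a_0$, Chebyshev's inequality shows that each square is live with probability at least $1/2$.

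**Expected gain.** The slopes of all $F_k$ are uniformly bounded on $[0,1]^2$. Also,
$$ah_L^2\ge a_0m^{-1/4}/\sqrt L\gg m^{-1/3}.$$
So a live level-$k$ region contains $\gtrsim mah_k^4$ cells. Its contribution to $\int\vartheta\,\mathbf 1\{x_3\le F_L\}$ is $1/m$ times the positive part of the sum of their signs. By Khintchine's inequality, this has conditional mean $\gtrsim h_k^2\sqrt{a/m}$.

Uninspected cells contribute zero in expectation, since $F_L$ is determined by the inspected signs and the coins. There are $h_k^{-2}$ squares at level $k$. Therefore
$$G\gtrsim L\sqrt{a/m}\asymp m^{-1/2}(\log m)^{3/4}.$$
This completes the proof of Theorem 1.

The constructed sets are convex, so the same lower bound holds for learners that output convex sets. Inequality (1), applied to that class, forces its Rademacher complexity to be $\gtrsim n^{-1/2}(\log n)^{3/4}$ for large $n$. The desymmetrization inequality
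$$\mathbb E\sup_C|P_n(C)-P(C)|\ge\tfrac12\mathrm{Rad}_n-\tfrac1{2\sqrt n}$$
gives the lower bound in Theorem 2 for large $n$. For bounded $n$, singletons give discrepancy at least $1/n$. ∎

### C.4 Randomized classifiers, $p>1$ and $d\ge3$

Choose $z_0$ along $e_1$ with $c(z_0)=1/4$, and put $v_0=\nabla c(z_0)$. The inverse $\zeta=(\nabla c)^{-1}$ is smooth near $v_0$, and $\nabla(c\circ\zeta)(v_0)=\gamma e_1$ for some $\gamma>0$.

Choose a small closed ball $O$ about $z_0$, and then a much smaller cube $\Omega_0=[0,\ell]^d\subset\Omega$, such that:

- on $O-\Omega_0$, we have $c\le1/3$ and $\nabla^2c$ is uniformly positive definite;
- $z_0+\Omega_0$ lies in the interior of $O$;
- $u_0(x)=\frac12+\langle v_0,x\rangle$ lies in $[0.4,0.6]$ on $\Omega_0$.

Partition $\Omega_0$ into cubic cells of side $h$, grouped into pairs $D$ adjacent along $e_1$. Thus $m=h^{-d}$. Fix a smooth $\chi\ge0$ supported in $(0,2)\times(0,1)^{d-1}$, with integral $\beta>0$ over the face $x_1=1$. Let $\chi_D$ be its rescaling to $D$, and define
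$$u=u_0+ah^2\sum_Ds_D\chi_D,\qquad s_D=(\sigma_{\rm left}-\sigma_{\rm right})/2.$$
For a small constant $a$, the function $x\mapsto u(x)+c(y-x)$ is convex on $\Omega_0$ for each $y\in O$. Set
$$f(y)=\min_{x\in\Omega_0}\{u(x)+c(y-x)\}\ \text{ on }O,\qquad f=0\ \text{ elsewhere}.$$
For small $h$, this is a randomized classifier.

By construction, an agent at $x\in\operatorname{int}\Omega_0$ has utility at most $u(x)$. For $y=x+\zeta(\nabla u(x))\in O$, the point $x$ is a stationary point of the convex minimization, so the utility $u(x)>0$ is attained. Every best response must lie in $O$ and satisfy the same first-order condition, so the response is unique.

By (2) and Taylor's theorem,
$$g_f=u+c(\zeta(\nabla u))=u_0+\tfrac14+\gamma ah\sum_Ds_D(\partial_1\chi)_D+O(h^2).$$
The first two terms on the right do not depend on the signs. Moreover,
$$\int_D\vartheta\,(\partial_1\chi)_D=\beta h^d(\sigma_{\rm left}-\sigma_{\rm right}).$$
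Each pair therefore contributes $\gamma a\beta h^{d+1}$ in expectation through the linear term. There are $\asymp h^{-d}$ pairs, so $G\gtrsim h=m^{-1/d}$ for small $h$. ∎

### C.5 Randomized classifiers, $p\le1$

Choose a closed ball $\Omega_0\subset\Omega$ and a point $y_0$ with $r/4\le|x-y_0|\le r/2$ on $\Omega_0$. Divide $\Omega_0$ into cells by finitely many closed cones with apex $y_0$ and null overlaps. Since $d\ge2$, the cell volumes can be made arbitrarily small.

Let $N$ be the union of the cells with negative sign. For $0<\delta<4^{-p}/2$, define
$$f_\delta(y_0)=1,\qquad f_\delta(y)=1-c(y_0-y)+\delta\ \text{ on }N,\qquad f_\delta=0\ \text{ elsewhere}.$$

An agent in $N$ strictly prefers staying to any point outside $N$. It therefore ends in $N$, with outcome at most $1-4^{-p}/2$.

Now let $x\in\Omega_0\setminus N$. The segment $[x,y_0]$ misses $N$, because the cells are cut out by cones. The strict triangle inequality and the subadditivity of $t\mapsto t^p$ give
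$$c(y-x)+c(y_0-y)>c(y_0-x)\qquad\text{for all }y\in N.$$
Since $N$ is compact, this agent moves to $y_0$ and has outcome one for all sufficiently small $\delta$.

Dominated convergence yields
$$\liminf_{\delta\to0}\int\vartheta\,g_{f_\delta}\ge\int\vartheta+\tfrac12\,4^{-p}\,\mathrm{vol}(N).$$
Hence $G\ge4^{-p-1}\mathrm{vol}(\Omega_0)$, whatever the size of the cells. Letting their volumes tend to zero in Lemma 6 gives
$$\mathcal M_n(\mathcal F_{\rm rand})\ge4^{-p-1}\mathrm{vol}(\Omega_0)$$
for every $n$. This completes the proof of Theorem 3. ∎
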